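\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\clR}{\mathcal{R}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\clC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\theta^\beta}
\newcommand{\err}{\widetilde{\Theta}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ }
\newcommand{\itm}[1]{\smallbreak\noindent\textup{#1}\ }

\title{Smoothness, Dimension and the Exact Rate of\\
Quasi-Stochastic Approximation in Two Timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two timescale quasi-stochastic approximation (QSA) with a constant fast gain, the fast variable never comes to rest. It keeps sweeping the slow vector field along a quasi-periodic path. We ask how smooth that field must be for the slow estimate, with gain $a_t$, to have the mean squared error (MSE) $O(a_t^2)$ associated with QSA, and what the rate is otherwise. Suppose there are $K$ probing frequencies, the fast variable has dimension $d\le K$, and the slow field is $C^s$ in the fast variable. For every nondegenerate fast ODE and almost every frequency vector, the worst-case MSE exponent is exactly
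\[
\min\Big\{2,\ 1+\frac{2s+1-d}{K-1},\ \frac{2s}{d-1}\Big\}.
\]
For a linear fast ODE we show that no choice of frequencies does better. Poisson's equation for the fast process is solvable when $2s>K+d-2$ and can fail when $2s<K+d-2$. In the worst case, QSA has a better exponent than stochastic approximation precisely when $2s>d-1$, whatever the number of frequencies.
\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic approximation (SA) finds a root of a function observed through noise \cite{RM,Borkar}. With gain $a_t$, its MSE is typically of order $a_t$. Quasi-stochastic approximation (QSA) replaces the noise by a mixture of sinusoids, which can bring the MSE down to order $a_t^2$ \cite{CSRL,LM22,LM23}. Lauand and Meyn \cite{LM} extended this theory to the two timescale algorithm
\begin{equation}
\ddt\Theta_t=a_t\,g(\Theta_t,\Lambda_t,\Phi_t),\qquad
\ddt\Lambda_t=\beta\,h(\Theta_t,\Lambda_t,\Phi_t),
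\label{e:QSA}
\end{equation}
with $\Theta_t\in\R^n$ and $\Lambda_t\in\R^d$. The \emph{clock} $\Phi_t=z+\omega t$ moves on the torus $\T^K=\R^K/2\pi\Z^K$. The probing signal is a smooth function of the clock, and we absorb it into $g$ and $h$. In the \emph{mixed gain} setting of \cite{LM}, $a_t$ vanishes while $\beta>0$ stays fixed.

Their analysis starts from the frozen ODE
\begin{equation}
\ddt\Lambda^\theta_t=\beta\,h(\theta,\Lambda^\theta_t,\Phi_t).
\label{e:frozen}
\end{equation}
A negative Lyapunov exponent gives it a steady state $\phi^\theta_\omega(\Phi_t)$. The slow variable then follows the mean flow
\begin{equation}
\ddt\vartheta_t=\bar g_0(\vartheta_t),\qquad
\bar g_0(\theta)=\int_{\T^K} g(\theta,\phi^\theta_\omega(z),z)\,dz,
\label{e:mean}
\end{equation}
to a root $\tb$. Here $dz$ is the uniform probability measure. The rate $\|\Theta_t-\tb\|=O(a_t)$ is deduced in \cite{LM} from Poisson's equation for the pair $(\Lambda^\theta,\Phi)$.

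This equation has a feature that is absent in a single timescale with vanishing gain. There the state settles, and the solvability of Poisson's equation depends only on how the field varies with the probe. With $\beta$ fixed, the forcing function is $g(\theta,\phi^\theta_\omega(z),z)$. Any lack of smoothness in $\lambda$ becomes a lack of smoothness on $\T^K$, where it meets the small divisors $k\cdot\omega$. This happens even if the algorithm is affine in the probe.

\emph{How many derivatives in the fast variable does mixed gain QSA need, and what is its rate with fewer?} For a slow field with $s$ derivatives, the answer is given by
\begin{equation}
\nu=\min\{2,\nu_1,\nu_2\},\qquad
\nu_1=\frac{2s+K-d}{K-1},\qquad \nu_2=\frac{2s}{d-1},
\label{e:nu}
\end{equation}
where $\nu_2=\infty$ if $d=1$.

\head{Contributions}

\itm{(i)} Theorem~\ref{t:rate} shows that $\nu$ is the exact worst-case MSE exponent for almost every $\omega$. The fast ODE may be nonlinear and may depend on $\theta$.

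\itm{(ii)} Theorem~\ref{t:fish} locates the threshold for Poisson's equation, and for the pathwise bound $O(a_t)$, at $s=(K+d-2)/2$.

\itm{(iii)} Theorem~\ref{t:every} gives the lower bounds for \emph{every} rationally independent $\omega$ when the fast ODE is a bank of first order filters. A consequence is that the $C^2$ hypothesis of \cite{LM} is not enough for the rate stated in \cite[Thm.~2.2(i)]{LM}. Section~\ref{s:scalar} gives a scalar counterexample with six frequencies.

\head{Literature Survey}
Rates for QSA have been derived from discrepancy bounds \cite{LP} and from bounded solutions to Poisson's equation \cite{CSRL,LM22,LM23,LM}. Bounding an averaging error by ergodic averages is a standard device; see for instance \cite{KKM}. Smooth steady states of forced contractions are also classical \cite{HPS,Stark}.

The sharpest bounds we know for ergodic averages of general $C^s$ functions on $\T^K$ are those of Tu, Zhang and Zhu \cite{TZZ}, which improve on \cite{KLM}. For almost every $\omega$ they give the squared error exponent $\min\{2,2s/(K-1)\}$, and bounded ergodic integrals when $s>K-1$. This is the case $d=K$ of \eqref{e:nu}. Our exponent is strictly larger whenever $d<K$ and $s<K-1$. It does not tend to zero as $K\to\infty$, and for $d=1$ the number of derivatives needed is halved. Recent Wasserstein bounds for Kronecker sequences \cite{BG} also concern the whole torus.

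A second line of work fixes one function and then averages over the frequency vector, as in Beck \cite{Beck}, Colzani \cite{Col}, and Colzani, Gariboldi and Monguzzi \cite{CGM}. We borrow this idea. It produces an exceptional set of frequencies that depends on the function, whereas we need one set for all $g$. In addition, our functions move with $\omega$, because the steady state does. Lemmas~\ref{l:ball} and~\ref{l:mass} deal with these two points.

Dolgopyat and Fayad \cite{DF} combined small divisors with Herz's asymptotics \cite{Herz} to find the fluctuations of the time spent in a strictly convex body. Their normalization for flows corresponds to $\nu_1$ with $s=d=1$, and curvature enters our lower bound in the same way. The count of small divisors that we use goes back to R\"ussmann \cite{Rus}. The covering argument behind $\nu_2$ is familiar from the theory of empirical measures \cite{Dud}.

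\head{Organization}
Section~\ref{s:main} contains the assumptions and results, Section~\ref{s:ex} the examples, and Section~\ref{s:conc} the questions left open. The remaining proofs are in the Appendix.

\section{Two Timescale QSA with Finite Smoothness}
\label{s:main}

\subsection{Assumptions}

Throughout, $K\ge2$, $1\le d\le K$, and $s\ge1$ is real. We write $C^s(\R^d)$ for the Banach space of functions with bounded continuous derivatives up to order $s$, in the H\"older sense if $s$ is not an integer. The symbol $\E$ denotes the average over the initial phase $z$. The Fourier coefficients of a function on $\T^K$ are $f[k]=\int f(z)e^{-ik\cdot z}dz$.

\head{(A1)} $a_t=(1+t)^{-\rho}$ with $0<\rho<1$, and $\omega$ ranges over an open set $U\subset(0,\infty)^K$.

\head{(A2)} The field $h$ is $C^\infty$. For each compact set of values of $(\theta,\Lambda_0^\theta,\omega)$ there are $b,c>0$ such that, for all $t\ge0$ and all $z$,
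\[
\|\Lambda^\theta_t\|\le b,\qquad
\|\partial\Lambda^\theta_t/\partial\Lambda^\theta_0\|\le be^{-ct}.
\]

Assumption (A2) is a locally uniform negative Lyapunov exponent. It provides a steady state $\phi^\theta_\omega(z)$ that is $C^\infty$ in all variables (Lemma~\ref{l:graph}).

Fix a target $\tb\in\R^n$. Write $\phi=\phi_\omega=\phi^{\tb}_\omega$, and let $\dot\phi=D\phi\,\omega$ be the steady-state velocity. Put
\[
J=|\dot\phi|\quad\text{if }d=1,\qquad
J=\max_{a,b,i}|\dot\phi^a\,\partial_i\phi^b-\dot\phi^b\,\partial_i\phi^a|\quad\text{if }d\ge2 .
\]
We call the fast ODE \emph{nondegenerate} if the next two conditions hold.

\head{(A3)} $\int_Q\int_{\T^K}J^{-p}\,dz\,d\omega<\infty$ for each compact $Q\subset U$ and each $0<p<1$.

\head{(A4)} For almost every $\omega\in U$ there are $z_0\in\T^K$ and $\eta_0\in\R^d\setminus\{0\}$ such that $D\phi(z_0)$ has rank $d$, $\eta_0\cdot\dot\phi(z_0)=0$, and the Hessian of $\eta_0\cdot\phi$ at $z_0$ is nondegenerate on $\ker D\phi(z_0)$.

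\smallbreak
Assumption (A3) says that the fast variable seldom stalls and, if $d\ge2$, is not confined to a curve. It is used only for upper bounds. Assumption (A4) says that one fiber of $\phi$ is curved at one point. It is used only for lower bounds. Both are verified for linear and nonlinear examples in Section~\ref{s:filter}.

\head{Problems and envelopes}
Let $\clC^s$ be the class of functions $u(\lambda,z)$ such that each derivative $\partial_z^ju(\cdot,z)$, $j\ge0$, is bounded in $C^s$ on bounded sets, uniformly in $z$. Thus $u$ is smooth in the probe and $C^s$ in the fast variable.

A \emph{problem} is a $C^1$ field $g$ together with an initial condition $(\Theta_0,\Lambda_0)$. It is \emph{admissible} at $\omega$ if
\itm{(a)} $g(\tb,\cdot,\cdot)\in\clC^s$;
\itm{(b)} $\tb$ is a globally asymptotically stable equilibrium of \eqref{e:mean}, and $\partial_\theta\bar g_0(\tb)$ is Hurwitz;
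\itm{(c)} the solution of \eqref{e:QSA} is bounded, uniformly in $z$.

\smallbreak
Write $\err_t=\Theta_t-\tb$. An \emph{envelope} at $\omega$ is a measurable function $\clE_t(z)\ge0$ such that every admissible problem satisfies
\[
\|\err_t\|\le C\,\clE_t(z)\qquad\text{for all }t\ge0,\ z\in\T^K,
\]
with $C$ depending on the problem. The \emph{worst-case MSE exponent} is
\[
\nu^*(\omega)=\sup\big\{q:\ \text{some envelope has }\sup_t a_t^{-q}\,\E[\clE_t^2]<\infty\big\}.
\]

\head{Poisson's equation}
For $u\in\clC^s$ let $\bar u=\int u(\phi(z),z)\,dz$ and $f_u(z)=u(\phi(z),z)-\bar u$. As in \cite{LM}, a function $\hat u$ solves Poisson's equation with forcing function $u$ if, along every solution of \eqref{e:frozen} with $\theta=\tb$,
\begin{equation}
\int_0^T[u(\Lambda^\theta_t,\Phi_t)-\bar u]\,dt
=\hat u(\Lambda^\theta_0,\Phi_0)-\hat u(\Lambda^\theta_T,\Phi_T),\qquad T\ge0.
\label{e:fish}
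\end{equation}

\subsection{Main Results}

In the first two theorems, the exceptional set of frequencies depends on the family $\{\phi_\omega\}$ and not on $g$. If $h$ does not depend on $\theta$, one set serves all targets $\tb$.

\begin{theorem}[Exact Exponent]
\label{t:rate}
Suppose (A1)--(A3) hold. Then for almost every $\omega\in U$:
\itm{(i)} $\nu^*(\omega)\ge\nu$. In particular, every admissible problem has $\E\|\err_t\|^2=O(a_t^{\nu-\eps})$ for each $\eps>0$.
\itm{(ii)} If (A4) also holds, then $\nu^*(\omega)=\nu$. Moreover, there is a single admissible problem whose MSE is not $O(a_t^q)$ for any $q>\min\{2,\nu_1\}$.
\end{theorem}

The three regimes are
\[
\nu=\begin{cases}
2, & 2s\ge K+d-2,\\
\nu_1\in[1,2), & d-1\le 2s<K+d-2,\\
\nu_2<1, & 2s<d-1.
\end{cases}
\]
In the first two, a single problem attains the worst-case exponent. In the third we have $\nu_1<1$, so a single problem is already slower than the rate $O(a_t)$ of SA.

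\begin{theorem}[Poisson's Equation]
\label{t:fish}
Suppose (A1)--(A3) hold. Then for almost every $\omega\in U$:
\itm{(i)} If $2s>K+d-2$, then \eqref{e:fish} has a continuous solution for every $u\in\clC^s$. Every admissible problem satisfies $\|\err_t\|\le Ca_t$, uniformly in the phase.
\itm{(ii)} If $2s<K+d-2$ and (A4) holds, there is an admissible problem for which \eqref{e:fish} with $u=g(\tb,\cdot,\cdot)$ has no continuous solution, and $\limsup_t\|\err_t\|/a_t=\infty$ for every phase.
\end{theorem}

One might hope to escape these limits with specially chosen frequencies, such as the logarithms of rationals used in \cite{LM}. This is impossible already for the filter bank
\begin{equation}
\ddt\Lambda^j_t=\beta\big[\cos\Phi^j_t-\Lambda^j_t\big]\quad(j<d),\qquad
\ddt\Lambda^d_t=\beta\Big[\sum_{i=d}^K\cos\Phi^i_t-\Lambda^d_t\Big].
\label{e:bank}
\end{equation}

\begin{theorem}[All Frequencies]
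\label{t:every}
Let $n=1$, let $a_t$ be as in (A1), and let the fast ODE be \eqref{e:bank} with any $\beta>0$. Let $\omega\in(0,\infty)^K$ be any rationally independent vector. After a relabeling of the frequencies, which is unnecessary if $d=1$:
\itm{(i)} $\nu^*(\omega)\le\nu$.
\itm{(ii)} If $2s<K+d-2$, the following hold for $g=v(\lambda)-\theta$ and all $v$ in a residual subset of $C^s(\R^d)$. Equation \eqref{e:fish} with $u=v$ has no continuous solution. From every initial condition, the MSE about the root $\tb=\bar v$ is not $O(a_t^q)$ for any $q>\nu_1$, and $\limsup_t|\err_t|/a_t=\infty$ for every phase.
\end{theorem}

\subsection{Discounted averages and small divisors}

Since Poisson's equation may have no solution, we work with the discounted average
\begin{equation}
\clR_\alpha f(z)=\alpha\int_0^\infty e^{-\alpha r}f(z-\omega r)\,dr,\qquad
(\clR_\alpha f)[k]=\frac{\alpha}{\alpha+ik\cdot\omega}\,f[k].
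\label{e:res}
\end{equation}
The first proposition reduces the algorithm to these averages, and the second bounds them for all $u$ at once.

\begin{proposition}
\label{p:transfer}
Suppose (A1)--(A2) hold and $\omega$ is rationally independent. For an admissible problem put $u=g(\tb,\cdot,\cdot)$ and $w_\alpha(z)=\|\clR_\alpha f_u(z)\|$. There is a constant $C$ such that, for all $t$ and $z$,
\begin{equation}
\|\err_t\|\le C\Big[a_t+w_{a_t}(\Phi_t)+\int_0^\infty\frac{w_{a_t}(\Phi_{t-x/a_t})}{(1+x)^2}\,dx\Big].
\label{e:transfer}
\end{equation}
\end{proposition}

\begin{proposition}
\label{p:W}
Suppose (A1)--(A3) hold. For almost every $\omega$ there is a continuous function $W_\alpha(z)$ on $(0,1]\times\T^K$ such that
\[
|\clR_\alpha f_u|\le C_uW_\alpha\quad\text{for every }u\in\clC^s,\qquad
\int W_\alpha^2\,dz\le C_\eps\,\alpha^{\nu-\eps}\quad\text{for every }\eps>0.
\]
\end{proposition}

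\begin{proof}[Proof of Theorem~\ref{t:rate}(i)]
Let $\clE_t$ be the bracket in \eqref{e:transfer} with $W$ in place of $w$. The two propositions show that it is an envelope. Each $\Phi_r$ is uniformly distributed, so Minkowski's inequality gives $\E[\clE_t^2]^{1/2}\le a_t+2\|W_{a_t}\|_{L^2}$.
\end{proof}

The following count is only a guide to the proof of Proposition~\ref{p:W}, but it shows where \eqref{e:nu} comes from.

\head{1.} At resolution $1/R$, functions of $\lambda$ span about $R^d$ dimensions, and the corresponding part of $u$ has size $R^{-s}$.

\head{2.} Composition with $\phi$ spreads their energy over temporal frequencies $|k\cdot\omega|\lesssim R$. A fraction $\alpha/R$ lies in the pass band of $\clR_\alpha$. This contributes $R^{-2s}\min\{1,\alpha R^{d-1}\}$ to the squared error.

\head{3.} The pass band is empty until $R$ reaches $\alpha^{-1/(K-1)}$, and this scale gives $\nu_1$. The minimum saturates at $R=\alpha^{-1/(d-1)}$, and this scale gives $\nu_2$.

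\section{Examples}
\label{s:ex}

\subsection{Linear filters and their perturbations}
\label{s:filter}

The system \eqref{e:bank} satisfies (A2). With $\gamma_i=\beta/\sqrt{\beta^2+\omega_i^2}$ and $x_i=z_i-\arctan(\omega_i/\beta)$, its steady state is
\begin{equation}
\phi^j=\gamma_j\cos x_j\quad(j<d),\qquad \phi^d=\sum_{i\ge d}\gamma_i\cos x_i .
\label{e:ss}
\end{equation}

To check (A3), note that $|\sin x|^{-p}$ is integrable for $p<1$. The law of $\sin x$ has a density in $L^r$ for all $r<2$. By Young's inequality, a sum of two or more independent sinusoids has a density in every $L^r$, $r<\infty$. Hence $|\dot\phi^d|^{-p}$ is integrable, locally uniformly in $\omega$. This settles $d=1$. For $d\ge2$ we have $J\ge\gamma_1|\sin x_1|\,|\dot\phi^d|$, and the two factors are independent.

For (A4) with $d<K$, take $x_j=\pi/2$ for $j<d$, and take $x_d,\dots,x_K\in(-\pi/2,\pi/2)$, not all zero, with $\dot\phi^d=0$. Let $\eta_0$ be the last basis vector. The Hessian is then negative definite on $\ker D\phi$. If $d=K$, take all $x_j=\pi/2$ and any nonzero $\eta_0\perp\dot\phi$. So Theorems~\ref{t:rate} and~\ref{t:fish} apply with $U=(0,\infty)^K$. Table~\ref{tab} lists some exponents.

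\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $K=6$ & $K=11$ & $K=21$\\
\midrule
$d=1$ & $9/5$ & $7/5$ & $6/5$\\
$d=3$ & $7/5$ & $6/5$ & $11/10$\\
$d=5$ & $1$ & $1$ & $1$\\
$d=6$ & $4/5$ & $4/5$ & $4/5$\\
\midrule
bound for general $C^2$ functions on $\T^K$ \cite{TZZ} & $4/5$ & $2/5$ & $1/5$\\
\bottomrule
\end{tabular}
\caption{The exponent $\nu$ for $s=2$. The exponent of SA is $1$.}
\label{tab}
\end{table}

These properties survive nonlinear perturbation. Take $\omega$ with $\sum_{i\ge d}\pm\gamma_i\omega_i\ne0$ for all choices of signs, so that $0$ is a regular value of $\dot\phi^d$. At each zero of the minor used above (of $\dot\phi$, if $d=1$), either its gradient is nonzero or its Hessian has rank at least two. This condition is open, and it implies (A3) by the Morse lemma with parameters. Assumption (A4) also persists, because $\eta\cdot\dot\phi(z)$ has nonzero gradient in $(\eta,z)$ at the chosen point.

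Now add $\eps h_1(\theta,\lambda,z)$ to $h$, where $h_1$ is smooth and $\partial_\lambda h_1$ is bounded. Then (A2) holds for small $\eps$, and Lemma~\ref{l:graph}, with $\eps$ as an extra parameter, shows that $\phi$ is smooth in $\eps$. So (A2)--(A4) hold near $\omega$ for all small $\eps$.

\subsection{A scalar algorithm with six frequencies}
\label{s:scalar}

Let $p_j$ be the $j$th prime, put $\omega_i=2\pi\log(p_{2i}/p_{2i-1})$, and consider
\[
\ddt\Theta_t=a_t[v(\Lambda_t)-\Theta_t],\qquad
\ddt\Lambda_t=\beta\Big[\sum_{i=1}^6\cos\Phi^i_t-\Lambda_t\Big],\qquad v\in C^2(\R).
\]
The frequencies have the form required in \cite{LM}, and they are rationally independent by unique factorization. The field is globally Lipschitz, $C^2$, and affine in the probe. The averaged fast and slow fields are $-\lambda$ and $v(0)-\theta$. For $\rho>1/2$ the assumptions (A0)--(A6) of \cite{LM} therefore hold.\footnote{We read (A6) of \cite{LM} with Lipschitz gradients, as in the appendix of that paper. A bounded gradient is incompatible with quadratic drift for a Lipschitz field.}

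Here $\nu_1=9/5$. Intersect the residual sets of Theorem~\ref{t:every}(ii) over rational $\beta>0$. This gives one function $v$ for which $|\Theta_t-\tb|/a_t$ is unbounded for every such $\beta$, every initial condition and every phase, and for which \eqref{e:fish} has no continuous solution. So Theorems~2.2(i) and~2.4(ii) of \cite{LM} need a smoothness hypothesis that grows with $K$. The example does not affect the convergence of $\Theta_t$ or the bound on $\tb-\theta^*$ given there.

\section{Conclusions}
\label{s:conc}

A constant fast gain makes the rate of QSA depend on the smoothness of the slow field in the fast variable. The full rate needs about $(K+d)/2$ derivatives. An advantage over SA needs only about $d/2$, however many frequencies are used. Three questions are not settled here.

\head{$\triangle$} When $2s<d-1$ we determined the exponent of the best envelope. The worst exponent of a single problem lies in $[\nu_2,\nu_1]$, and we do not know its value when $d<K$.

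\head{$\triangle$} When $2s=K+d-2$ the exponent is $2$, but we have not decided whether Poisson's equation is always solvable.

\head{$\triangle$} The upper bounds hold for almost every $\omega$. It would be useful to prove them for an explicit vector.

\appendix
\clearpage
\centerline{\Large\bf Appendix}

\section{Reduction to the Frozen ODE}

\begin{lemma}
\label{l:graph}
Under (A2), equation \eqref{e:frozen} has exactly one solution bounded on $\R$. It has the form $\phi^\theta_\omega(\Phi_t)$, with $\phi$ of class $C^\infty$ in $(\theta,\omega,z)$. It attracts the other solutions exponentially fast, uniformly on compact sets.
\end{lemma}

\begin{proof}
Uniqueness and attraction follow from the sensitivity bound and the mean value theorem.

For existence, restrict $(\theta,\omega)$ to a closed ball. Solutions started at $0$ stay within some radius $b_0$. Let $B$ be the closed ball of radius $b_0+1$. The time-$T$ map has Lipschitz constant at most $be^{-cT}$ on $B$, so for large $T$ it sends $B$ into the ball of radius $b_0+\frac12$. It covers the base map $(\theta,\omega,z)\mapsto(\theta,\omega,z+\omega T)$, whose inverse has Lipschitz constant at most $1+T$.

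We use the $C^r$ section theorem \cite[Thm.~3.5]{HPS}. Consider a $C^r$ map of a disc bundle, with bounded derivatives, that contracts fibers by a factor $\ell<1$ and covers a diffeomorphism whose inverse has Lipschitz constant $L$. It has a unique invariant section, and this section is $C^r$ if $\ell L^r<1$. For each $r$ this applies once $T$ is large. The section produces a solution bounded on $\R$. By uniqueness, it is independent of $T$ and invariant under the flow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:transfer}]
All estimates are uniform in $z$. Put $F(\theta,z)=g(\theta,\phi^\theta_\omega(z),z)$. This function is $C^1$, and $F(\tb,\cdot)=f_u$.

\emph{Step 1: tracking.} Let $D_t=\|\Lambda_t-\phi_\omega^{\Theta_t}(\Phi_t)\|$. The solution stays in a compact set. Choose $T$ so that the frozen time-$T$ maps are $\frac12$-Lipschitz on a ball containing all the $\Lambda_t$ and $\phi_\omega^{\Theta_t}(\Phi_t)$. On $[t,t+T]$ the slow variable moves by $O(a_t)$, so Gr\"onwall's inequality gives $D_{t+T}\le\frac12D_t+Ca_t$. Since $a_{t+T}/a_t\to1$,
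\begin{equation}
D_t=O(a_t),\qquad \ddt\Theta_t=a_t[F(\Theta_t,\Phi_t)+O(a_t)].
\label{e:track}
\end{equation}

\emph{Step 2: convergence.} Unique ergodicity of the clock and \eqref{e:track} give
\[
\Theta_{r+T}-\Theta_r=Ta_r[\bar g_0(\Theta_r)+\Delta],
\]
where $\|\Delta\|$ is arbitrarily small if first $T$ and then $r$ is large. Take any $t_j\to\infty$ and any phases $z_j$, and parametrize the $j$th path by $\int_{t_j}^ra$. These paths are bounded and equi-Lipschitz. By the display, each subsequential limit solves \eqref{e:mean} on all of $\R$. By global asymptotic stability, a bounded solution on $\R$ equals $\tb$. Hence $\err_t\to0$ uniformly in $z$.

\emph{Step 3: linear stability.} Write $F(\Theta_r,\Phi_r)=f_u(\Phi_r)+A_r\err_r$, where by Step 2 we may take $A_r=\partial_\theta F(\tb,\Phi_r)+o(1)$. Let $\Pi$ be the transition matrix of $\dot y=a_rA_ry$. As in Step 2,
\[
\Pi(r+T,r)=I+Ta_r[\partial_\theta\bar g_0(\tb)+\Delta]
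\]
with $\Delta$ small. In a Lyapunov norm for the Hurwitz matrix $\partial_\theta\bar g_0(\tb)$, this has norm at most $1-cTa_r$. Hence $\|\Pi(t,r)\|\le Ce^{-ca_t(t-r)}$ for $t\ge r\ge r_0$.

\emph{Step 4: removing the forcing.} For bounded $t$ there is nothing to prove, so fix $t\ge2r_0$ and put $\alpha=a_t$. The process $x_r=\clR_\alpha f_u(\Phi_r)$ satisfies $\dot x_r=\alpha[f_u(\Phi_r)-x_r]$. On $[t/2,t]$ we have $\alpha\le a_r\le2\alpha$ and $|\dot a_r|\le a_r^2$. For $y_r=\err_r-(a_r/\alpha)x_r$ the terms $a_rf_u(\Phi_r)$ cancel, leaving
\[
\dot y_r=a_rA_ry_r+O\big(\alpha\|x_r\|+\alpha^2\big).
\]
Since $y_{t/2}$ is bounded, Step 3 gives
\[
\|y_t\|\le Ce^{-c\alpha t/2}+C\alpha+C\alpha\int_{t/2}^te^{-c\alpha(t-r)}\|x_r\|\,dr .
\]
The first term is $O(\alpha)$ because $\rho<1$. Finally, $\err_t=y_t+x_t$ and $e^{-cx}\le C(1+x)^{-2}$.
\end{proof}

\section{Upper Bounds}

Assume (A1)--(A3). It suffices to treat almost every $\omega$ in a compact set $Q\subset U$. Let $Q'\subset U$ be a compact neighborhood of $Q$. The numbers $R,N\ge1$ and $\delta\le1$ are always powers of two. By the Borel--Cantelli lemma, almost every $\omega$ satisfies
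\begin{equation}
|k\cdot\omega|\ge c_\eps|k|^{-(K-1+\eps)}\qquad\text{for all }k\in\Z^K\setminus\{0\},\ \eps>0 .
\label{e:dio}
\end{equation}

We encode all observables at resolution $1/R$ in one function with values in the Hilbert space $\mathcal H=L^2(\R^d\times\Z^K)$. Fix a real $\psi\in C_c^\infty(\R^d)$ that equals $1$ on the unit ball and vanishes outside radius $2$. Define
\[
P^R_\omega(z)(\eta,l)=\psi(\eta/R)\,\mathbf 1\{|l|\le R\}\,(1+|l|)^{-K}\,e^{i\eta\cdot\phi_\omega(z)+il\cdot z}.
\]
Let $G$ denote $P^R_\omega$ or any of the functions $R^{-1}\partial_{\omega_i}P^R_\omega$. For every $j\ge0$, uniformly on $Q'$,
\begin{align}
\|\partial_z^jP^R_\omega(z)\|&\le C_jR^{d/2+j},\label{e:P1}\\
|\langle G(z),G(z')\rangle|&\le C_jR^d\big(1+R|\phi(z)-\phi(z')|\big)^{-j}.\label{e:P2}
\end{align}
The first bound follows by differentiation. For the second, the inner product is $R^d$ times a bounded combination of the Fourier transforms of $\psi^2$ and $\eta_a\eta_b\psi^2$, evaluated at $R(\phi(z')-\phi(z))$.

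\begin{lemma}
\label{l:decomp}
For each scalar $u\in\clC^s$ there are linear functionals $L_R$ on $\mathcal H$ such that
\[
u(\phi(z),z)=\sum_RL_RP^R_\omega(z),\qquad
\|L_R\|+\sup_z|L_RP^R_\omega(z)|\le C_uR^{-s}.
\]
\end{lemma}

\begin{proof}
Multiply $u$ by a smooth cutoff in $\lambda$ that equals $1$ on the range of $\phi$, and expand $u=\sum_lu_l(\lambda)e^{il\cdot z}$. The norms $\|u_l\|_{C^s}$ decay faster than any power of $|l|$. Let $S_R$ be the Fourier multiplier $\psi(2\eta/R)$. The standard approximation bound gives $\|u_l-S_Ru_l\|_{L^2\cap L^\infty}\le CR^{-s}\|u_l\|_{C^s}$.

Put $u^{\le R}=\sum_{|l|\le R}(S_Ru_l)e^{il\cdot z}$, $u^{\le1/2}=0$, and $u^R=u^{\le R}-u^{\le R/2}$. Then $u=\sum_Ru^R$ and
\[
\sum_l(1+|l|)^K\|u^R_l\|_{L^2\cap L^\infty}\le C_uR^{-s}.
\]
The Fourier transform $\mathcal Fu^R_l$ is supported in $|\eta|\le R$ and vanishes for $|l|>R$. Let $L_R$ be the pairing with $(2\pi)^{-d}(1+|l|)^K\mathcal Fu^R_l(\eta)$. Fourier inversion gives $L_RP^R_\omega(z)=u^R(\phi(z),z)$, and Plancherel's theorem bounds $\|L_R\|$.
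\end{proof}

The next lemma shows that little of the energy of $G$ lies at bounded temporal frequency.

\begin{lemma}
\label{l:ball}
For each $0<\eps<1$ there is a constant $C$ such that, for all $R$ and $N$,
\[
\int_{Q'}\ \sum_{|k|<2N,\ |k\cdot\omega|\le2}\|G[k]\|^2\,d\omega\le CR^{6\eps}\times
\begin{cases}1,&d=1,\\ NR^{d-2},&d\ge2.\end{cases}
\]
\end{lemma}

\begin{proof}
We may assume that $R$ is large. Fix $\omega$, and put $\sigma=R^{-\eps}/2$ and $\varrho=R^{\eps-1}$. Let $Y=t\omega+y$, with $t$ uniform on $[-\sigma,\sigma]$ and $y$ uniform on $[-\sigma/N,\sigma/N]^K$. Let $Y'$ be a copy of $Y$ and let $Z$ be uniform on $\T^K$, with all these variables independent.

For each $k$ in the sum, $\mathbb Ee^{ik\cdot Y}\ge(\sin1)^{K+1}$. By Parseval's identity and \eqref{e:P2}, the sum is therefore at most
\begin{equation}
C\,\mathbb E\langle G(Z+Y),G(Z+Y')\rangle\le CR^d(\mathsf p+R^{-2}),\qquad
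\mathsf p=\mathbb P\{|\phi(Z+Y)-\phi(Z+Y')|\le\varrho\}.
\label{e:ball}
\end{equation}
By symmetry, adding the condition $J(Z+Y)\ge J(Z+Y')$ reduces $\mathsf p$ by at most a factor of two. Condition on $Z$ and $Y'$, and write $\lambda_0=\phi(Z+Y')$ and $J_0=J(Z+Y')$. For $d\ge2$ we claim that
\begin{equation}
\mathbb P_Y\{|\phi(Z+Y)-\lambda_0|\le\varrho,\ J(Z+Y)\ge J_0\}\le\frac{C\varrho^2N}{\sigma^2J_0}.
\label{e:claim}
\end{equation}

The claim is trivial if $J_0<R^{-2}$. Otherwise it suffices to treat one minor $(a,b,i)$ in the definition of $J$. Fix all coordinates of $y$ except $y_i$. The minor is the Jacobian of
\[
(t,y_i)\mapsto(\phi^a,\phi^b)(Z+t\omega+y),
\]
which is defined on a rectangle of area $4\sigma^2/N$ and diameter $O(R^{-\eps})$. The Taylor polynomial of degree $D=\lceil3/\eps\rceil$ approximates this map within $O(R^{-3})$ in $C^1$. On the event in question, the polynomial map has Jacobian at least $J_0/2$ in modulus and takes values in a disc of radius $2\varrho$. By B\'ezout's theorem, each value has at most $D^2$ nondegenerate preimages. The area formula then bounds the area of the event by $8\pi D^2\varrho^2/J_0$. This proves \eqref{e:claim}.

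Since $\min\{1,x\}\le x^{1-\eps}$ and $Z+Y'$ is uniform,
\[
\mathsf p\le C(\varrho^2N/\sigma^2)^{1-\eps}\int J^{\eps-1}dz\le CR^{6\eps}NR^{-2}\int J^{\eps-1}dz .
\]
For $d=1$, the same argument in the single variable $t$ gives $C\varrho/(\sigma J_0)$ in \eqref{e:claim}, and hence $\mathsf p\le CR^{3\eps-1}\int J^{\eps-1}dz$. Insert these bounds in \eqref{e:ball}, and integrate over $Q'$ using (A3).
\end{proof}

From now on, $X\lessapprox Y$ means $X\le CR^{c\eps}Y$. The constant $c$ depends only on $K$, while $C$ may depend on $\omega$ and $\eps$ but not on $R,N,\delta,\alpha$.

\begin{lemma}
\label{l:mass}
For almost every $\omega\in Q$ and each rational $0<\eps<1$, the following holds for all $R$, $\delta$ and $N\le R^{1+\eps}$:
\[
M(R,N,\delta):=\sum_{N\le|k|<2N,\ |k\cdot\omega|\le\delta}\|P^R_\omega[k]\|^2\ \lessapprox\ \delta\,(R^{d-1}+R/N).
\]
\end{lemma}

\begin{proof}
Fix $k$ with $N\le|k|<2N$. Let $X(\omega)=\zeta(\omega)P^R_\omega[k]$, where $\zeta$ is smooth, equal to $1$ on $Q$, and supported in $Q'$. Parametrize each line parallel to $k$ by $x=k\cdot\omega/|k|$, and put $\ell=1/(R+N)$. On such a line,
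\[
\sup_{|x|\le\ell}\|X\|^2\le\frac4\ell\int_{-\ell}^{\ell}\big(\|X\|^2+\ell^2\|\partial_xX\|^2\big)\,dx .
\]
The condition $|x|\le\ell$ implies $|k\cdot\omega|\le2$, and $|k\cdot\omega|\le\delta$ implies $|x|\le\delta/N$. If $\delta/N\le\ell$, integration over all lines gives
\[
\int_{|k\cdot\omega|\le\delta}\|X\|^2d\omega\le\frac{8\delta}{N\ell}\int_{|k\cdot\omega|\le2}\big(\|X\|^2+R^{-2}\|\nabla X\|^2\big)\,d\omega .
\]
If $\delta/N>\ell$ this inequality is trivial. Sum over $k$ and apply Lemma~\ref{l:ball}. Since $1/(N\ell)=1+R/N$ and $N\le R^{1+\eps}$, we obtain, for every $d$,
\[
\int_QM(R,N,\delta)\,d\omega\le CR^{7\eps}\delta\,(R^{d-1}+R/N).
\]
Hence the sum over all $R,N,\delta$ of $R^{-8\eps}\delta^{\eps-1}M/(R^{d-1}+R/N)$ is integrable, and so finite almost everywhere. This is the claim up to a factor $\delta^{-\eps}$. By \eqref{e:dio}, $M=0$ unless $\delta\ge c_\eps(2N)^{-K}$, and in that case $\delta^{-\eps}\lessapprox1$.
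\end{proof}

Fix $\omega$ satisfying \eqref{e:dio} and Lemma~\ref{l:mass}. The remaining modes are negligible. Indeed, \eqref{e:P1} gives $\|P^R_\omega[k]\|\le C_jR^{d/2}(R/|k|)^j$ for all $j$, so that
\begin{equation}
\sum_{|k|>R^{1+\eps}}\frac{\|P^R_\omega[k]\|}{|k\cdot\omega|}\le C.
\label{e:tail}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:W}]
Let $\widetilde P^R=P^R_\omega-P^R_\omega[0]$ and
\[
W_\alpha(z)=\sum_RR^{-s}\min\big\{1,\|\clR_\alpha\widetilde P^R(z)\|\big\}.
\]
The two bounds in Lemma~\ref{l:decomp} give $|\clR_\alpha f_u|\le 2C_uW_\alpha$. The terms with $R>1/\alpha$ sum to $O(\alpha)$, since $s\ge1$.

For $R\le1/\alpha$ put $V_R=\int\|\clR_\alpha\widetilde P^R\|^2dz$, which we evaluate by \eqref{e:res}. The modes with $|k\cdot\omega|>1$ or $|k|>R^{1+\eps}$ contribute $O(\alpha^2R^d)$, by \eqref{e:P1} and \eqref{e:tail}. Group the others by $N\le|k|<2N$ and $\delta/2<|k\cdot\omega|\le\delta$. By \eqref{e:dio}, only values with $1/\delta\lessapprox N^{K-1}$ occur. Summing over these values,
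\[
\sum_\delta\delta\min\{1,\alpha^2/\delta^2\}\lessapprox\min\{\alpha,\alpha^2N^{K-1}\}.
\]
With $R_0=\alpha^{-1/(K-1)}$, Lemma~\ref{l:mass} now gives
\[
V_R\lessapprox\alpha^2R^d+\alpha\sum_{N\le R^{1+\eps}}(R^{d-1}+R/N)\min\{1,N/R_0\}^{K-1}.
\]
Since $K\ge2$ and $\alpha R\le1$, this yields both
\[
V_R\lessapprox\alpha^2R^{K+d-2}\qquad\text{and}\qquad V_R\lessapprox\alpha R^{d-1}+\alpha R/R_0 .
\]

Note that $\alpha^2R_0^{K+d-2-2s}=\alpha R_0^{d-1-2s}=\alpha^{\nu_1}$. For $R\le R_0$ the first bound gives $R^{-2s}V_R\lessapprox\alpha^2+\alpha^{\nu_1}$. For $R\ge R_0$ we use the second. In this range $R^{-2s}\alpha R/R_0\le\alpha R_0^{-2s}\le\alpha^{\nu_1}$, and
\[
R^{-2s}\min\{1,\alpha R^{d-1}\}\le
\begin{cases}
\alpha R_0^{d-1-2s}=\alpha^{\nu_1},&2s\ge d-1,\\
R^{-2s}(\alpha R^{d-1})^{\nu_2}=\alpha^{\nu_2},&2s<d-1.
\end{cases}
\]
Thus $R^{-2s}\min\{1,V_R\}\le C\alpha^{\nu-c\eps}$ for each of the $O(\log(2/\alpha))$ values of $R\le1/\alpha$. Minkowski's inequality completes the proof, since $\eps$ is arbitrarily small.
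\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fish}(i)]
By \eqref{e:dio}, the numbers $k\cdot\omega$ with $|k|<2N$ are separated by at least $c_\eps(4N)^{-(K-1+\eps)}$, and $0$ is one of them. So at most $C\delta N^{K-1+\eps}$ nonzero ones lie in $[-\delta,\delta]$. By Cauchy--Schwarz and Lemma~\ref{l:mass}, each group $(N,\delta)$ of the previous proof satisfies
\[
\sum\frac{\|P^R_\omega[k]\|}{|k\cdot\omega|}\lessapprox\big[N^{K-1}(R^{d-1}+R/N)\big]^{1/2}\lessapprox R^{(K+d-2)/2}.
\]
There are $O(\log^2(2R))$ nonempty groups. Let $f=f_u$. As $2s>K+d-2$, Lemma~\ref{l:decomp} and \eqref{e:tail}, with $\eps$ small, give
\[
\sum_{0<|k\cdot\omega|\le1}\frac{|f[k]|}{|k\cdot\omega|}<\infty .
\]

Choose a smooth function $m$ with $m(x)=1/(ix)$ for $|x|\ge1$. Since $m,m'\in L^2$, we can write $m(x)=\int\check m(t)e^{-ixt}dt$ with $\check m\in L^1$. The function
\[
H(z)=\int\check m(t)f(z-\omega t)\,dt+\sum_{0<|k\cdot\omega|\le1}\Big(\frac1{ik\cdot\omega}-m(k\cdot\omega)\Big)f[k]\,e^{ik\cdot z}
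\]
is continuous, and $(ik\cdot\omega)H[k]=f[k]$ for all $k$. Hence $H(\Phi_T)-H(\Phi_0)=\int_0^Tf(\Phi_t)\,dt$. Adding the transient as in \cite{LM}, we obtain the continuous solution
\[
\hat u(\lambda,z)=-H(z)+\int_0^\infty\big[u(\Lambda^{\tb}_t,\Phi_t)-u(\phi(\Phi_t),\Phi_t)\big]dt,\qquad \Lambda_0^{\tb}=\lambda .
\]
The integral converges locally uniformly by Lemma~\ref{l:graph}. Finally, $\clR_\alpha f=\alpha(H-\clR_\alpha H)=O(\alpha)$ uniformly, so Proposition~\ref{p:transfer} gives $\|\err_t\|\le Ca_t$.
\end{proof}

\section{Lower Bounds}

Assume (A1)--(A2), and let $\omega$ be rationally independent. Fix a smooth $\chi\colon\T^K\to[0,1]$, and let $\mu$ be the image of $\chi\,dz$ under $\phi$. For $v\in C^s(\R^d)$ consider the \emph{test problem}
\[
g=[\chi(z)v(\lambda)-\mu(v)]\,\mathsf e_1-(\theta-\tb),\qquad(\Theta_0,\Lambda_0)=(\tb,0),
\]
where $\mathsf e_1$ is the first basis vector. Write $f_v=\chi\cdot(v\circ\phi)-\mu(v)$.

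The test problem is admissible when $\|v\|_{C^s}$ is small. Indeed, $\bar g_0(\theta)=m(\theta)\mathsf e_1-(\theta-\tb)$ with $m(\tb)=0$. For small $v$ we have $|m|\le\frac12$ everywhere and $\|\nabla m\|\le\frac12$ on the unit ball about $\tb$. So $|m(\theta)|\le\frac12\|\theta-\tb\|$, which gives (b). Also $\|\err_t\|\le2\|v\|_\infty$. Therefore the time-$T$ maps of the fast ODE still preserve the ball $B$ from the proof of Lemma~\ref{l:graph}, which gives (c). For the system \eqref{e:bank}, any $v$ and any initial condition are admissible, and the arguments below apply to all of them.

Put
\[
p_t(r)=a_r\exp\Big(-\int_r^ta\Big),\qquad I_t(v)=\int_0^tp_t(r)f_v(\Phi_r)\,dr .
\]
Splitting the integral at $t/2$ shows that $\int_0^tp_t(r)a_r^q\,dr=O(a_t^q)$ for each $q>0$. By \eqref{e:track}, the first coordinate $x_t$ of $\err_t$ satisfies
\begin{equation}
\dot x_t=a_t\big[f_v(\Phi_t)-x_t+O(a_t+\|\err_t\|)\big].
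\label{e:x}
\end{equation}
Variation of constants gives, for all $t$ and $z$,
\begin{equation}
|I_t(v)|\le C_v\Big[a_t+\|\err_t\|+\int_0^tp_t(r)\|\err_r\|\,dr\Big].
\label{e:I}
\end{equation}

\begin{lemma}
\label{l:nec}
Let $0<q\le2$. If an admissible test problem has MSE $O(a_t^q)$, then
\begin{equation}
\sup_{k\ne0}\ |f_v[k]|\,|k\cdot\omega|^{-q/2}<\infty .
\label{e:nec}
\end{equation}
The same holds with $q=2$ if $\|\err_t\|=O(a_t)$ for one phase, or if \eqref{e:fish} has a continuous solution for $u=\chi v$.
\end{lemma}

\begin{proof}
By \eqref{e:I}, $\E[I_t(v)^2]=O(a_t^q)$. As a function of $z$, $I_t(v)$ has Fourier coefficients $f_v[k]\int_0^tp_t(r)e^{ik\cdot\omega r}dr$. The functions $a_t^{-1}p_t(t-x/a_t)$ on $0\le x\le ta_t$ have mass at most $1$ and converge pointwise to $e^{-x}$, hence in $L^1$. It follows that $|\int_0^tp_t(r)e^{\pm ia_tr}dr|\to1/\sqrt2$. When $|k\cdot\omega|$ is small, choose $t$ with $a_t=|k\cdot\omega|$ to get \eqref{e:nec}. For the other $k$, use that $f_v$ is bounded.

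If $\|\err_t\|=O(a_t)$ for one phase, then $y_t=x_t/a_t$ is bounded, and $\dot y_t=f_v(\Phi_t)+o(1)$ by \eqref{e:x}. Multiply by $e^{-ik\cdot\Phi_t}$, average over $[0,T]$, and integrate by parts. Unique ergodicity gives $|f_v[k]|\le|k\cdot\omega|\sup_t|y_t|$.

If $\hat u$ is a continuous solution, then $H(z)=-\hat u(\phi(z),z)$ is bounded and $f_v[k]=(ik\cdot\omega)H[k]$.
\end{proof}

The next two lemmas find small divisors at which $f_v[k]$ can be large. They establish the bound
\begin{equation}
\sup_{\|v\|_{C^s}\le1}|f_v[k]|\ge c|k|^{-s-(K-d)/2}=c|k|^{-(K-1)\nu_1/2}.
\label{e:big}
\end{equation}
Complex $v$ may be used in proving it, since we can pass to the real or imaginary part.

\begin{lemma}
\label{l:curved}
Suppose $\omega$ satisfies \eqref{e:dio} and the condition in (A4). There is a choice of $\chi$, with $\mu$ nonzero and absolutely continuous, such that for each $\eps>0$ infinitely many $k$ satisfy both \eqref{e:big} and $|k\cdot\omega|\le|k|^{-(K-1)+\eps}$.
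\end{lemma}

\begin{proof}
Scale $\eta_0$ so that $\kappa_0=D\phi(z_0)^{\intercal}\eta_0$ is a unit vector. Then $\kappa_0\cdot\omega=0$. Near $z_0$ choose coordinates $z=Z(y,x)$, with $y=\phi(z)$ and $x\in\R^{K-d}$, and let $y_0=\phi(z_0)$. Differentiating the identity $\eta_0\cdot\phi(Z(y,x))=\eta_0\cdot y$ in $x$ gives, at $z_0$,
\[
\kappa_0\cdot Z_x=0,\qquad \kappa_0\cdot Z_{xx}=-Z_x^{\intercal}\,D^2(\eta_0\cdot\phi)\,Z_x .
\]
So $x\mapsto\kappa_0\cdot Z(y_0,x)$ has a nondegenerate critical point.

Let $\chi$ have small support, with $\chi(z_0)=1$. Then $\mu$ is nonzero and absolutely continuous. For $k\ne0$ write $f_v[k]=\int v(y)c_k(y)\,dy$, where $c_k(y)$ is the integral over $x$. Stationary phase with parameters \cite[Thm.~7.7.6]{Hor} gives, uniformly in $y$ and in $\kappa=k/|k|$ near $\kappa_0$,
\[
c_k(y)=|k|^{-(K-d)/2}\big[e^{i\vartheta}A(y,\kappa)e^{-i|k|S(y,\kappa)}+O(|k|^{-1})\big].
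\]
Here $\vartheta$ is a real constant, $S$ is smooth and real, $A\ge0$ is continuous, and $A(y_0,\kappa_0)>0$. For $d=K$ there is no integral and the formula is exact. Take $v=|k|^{-s}\zeta(y)e^{i|k|S(y,\kappa)}$, where $\zeta\ge0$ is a fixed bump function at $y_0$. Its $C^s$ norm is bounded, so \eqref{e:big} holds for all large $k$ with direction near $\kappa_0$.

It remains to find such $k$ with $k\cdot\omega$ small. The convex body $B_M=\{\xi\in\R^K:|\xi|\le M,\ |\xi\cdot\omega|\le M^{1-K}\}$ has volume comparable to $1$. Fix a small $\tau>0$. By \eqref{e:dio}, its first minimum with respect to $\Z^K$ is at least $M^{-\tau}$ for large $M$. By Minkowski's second theorem, its last minimum is $O(M^{(K-1)\tau})$. Hence every translate of $M^{K\tau}B_M$ contains an integer point. The translate by $M^{1+2K\tau}\kappa_0$ gives $k$ with
\[
|k|\sim M^{1+2K\tau},\qquad k/|k|\to\kappa_0,\qquad |k\cdot\omega|\le M^{1-K+K\tau}
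\]
as $M\to\infty$. Take $\tau$ small in terms of $\eps$.
\end{proof}

\begin{lemma}
\label{l:bank}
For the system \eqref{e:bank} with $\chi\equiv1$, the measure $\mu$ is absolutely continuous. After a relabeling of the frequencies, infinitely many $k$ satisfy both \eqref{e:big} and $|k\cdot\omega|\le C|k|^{-(K-1)}$.
\end{lemma}

\begin{proof}
The coordinates in \eqref{e:ss} are independent and have densities, so $\mu$ is absolutely continuous. Dirichlet's theorem gives infinitely many $k$ with $|k\cdot\omega|\le C|k|^{-(K-1)}$. One coordinate is largest in modulus for infinitely many of them. Label the frequencies so that its index is at least $d$. Then $k'=(k_d,\dots,k_K)$ has norm comparable to $|k|$.

We take $v(\lambda)=|k|^{-s}\prod_{j\le d}v_j(\lambda_j)$, where the $r$th derivative of each $v_j$ will be $O(|k|^r)$. The $C^s$ norm of $v$ is then bounded. In the variables $x_i$ of \eqref{e:ss}, the coefficient $f_v[k]$ is a product of $d$ integrals, up to a factor of modulus one.

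For $j<d$, fix a nonzero bump function $\zeta\ge0$ supported in $(0,\pi)$. Define $v_j(\gamma_j\cos x)=\zeta(x)\cos(k_jx)$ for $0\le x\le\pi$, and $v_j=0$ elsewhere. The corresponding integral is $\pi^{-1}\int_0^\pi\zeta(x)\cos^2(k_jx)\,dx$. It is positive and has a positive limit as $|k_j|\to\infty$, so it is bounded below.

For $j=d$, regard $\phi^d$ as a function on $\T^{K-d+1}$, and fix a compact interval $I$ slightly below its maximum. For $y\in I$ the set $\{\phi^d\ge y\}$ lies in $(-\pi/2,\pi/2)^{K-d+1}$, where the Hessian of $\phi^d$ is negative definite. It is therefore a symmetric convex body whose boundary is smooth with positive curvature. Its support function $S(y,\kappa)$ is smooth, and $\partial_yS=-1/|\nabla\phi^d|<0$, the gradient being taken at the point of contact.

By the coarea formula, the last integral is a constant multiple of $\int v_d(y)c(y)\,dy$, where $c(y)$ is the surface integral of $e^{-ik'\cdot x}/|\nabla\phi^d|$ over $\{\phi^d=y\}$. Put $\kappa=k'/|k'|$. Stationary phase at the two antipodal points of contact (\cite{Herz}, \cite[Thm.~7.7.14]{Hor}) gives, uniformly in $y\in I$ and $\kappa$,
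\[
c(y)=|k'|^{-(K-d)/2}\big[A(y,\kappa)\cos\Omega(y)+O(|k'|^{-1})\big],\qquad
\Omega(y)=|k'|S(y,\kappa)-\tfrac\pi4(K-d),
\]
with $A$ smooth and positive. For $d=K$ the formula is exact. Take $v_d=\zeta_1\cos\Omega$, where $\zeta_1\ge0$ is a nonzero bump function supported in $I$. Since $\partial_yS\ne0$, an integration by parts gives
\[
\int v_d\,c\,dy=|k'|^{-(K-d)/2}\Big[\tfrac12\int\zeta_1A\,dy+O(|k'|^{-1})\Big].
\]
Multiplying the $d$ integrals proves \eqref{e:big}.
\end{proof}

\begin{lemma}
\label{l:cover}
Suppose $d\ge2$ and $\mu$ is nonzero and absolutely continuous. There is $c>0$ such that, for all large $t$ and all $z$,
\[
\sup_{\|v\|_{C^s}\le1}|I_t(v)|\ge c\,a_t^{\nu_2/2}.
\]
\end{lemma}

\begin{proof}
Let $m_0$ be the total mass of $\mu$, and choose $L$ with $e^{-L}\le m_0/4$. The weight $p_t$ has mass at most $e^{-L}$ on $r\le t-L/a_t$. The curve $\{\phi(\Phi_r):t-L/a_t\le r\le t\}$ has length $O(1/a_t)$. For $\varrho\le1$, its $2\varrho$-neighborhood thus has volume $O(\varrho^{d-1}/a_t)$. By absolute continuity, this neighborhood has $\mu$-measure at most $m_0/4$ if $\varrho=c_1a_t^{1/(d-1)}$ with $c_1$ small.

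Mollification gives a function $0\le v\le1$ that vanishes on the curve, equals $1$ outside the neighborhood, and has $\|v\|_{C^s}\le C\varrho^{-s}$. The total mass of $p_t$ tends to $1$, so for large $t$
\[
I_t(v)\le e^{-L}-(1-o(1))\tfrac34m_0\le-\tfrac14m_0 .
\]
Divide by $\|v\|_{C^s}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:rate}(ii), \ref{t:fish}(ii) and~\ref{t:every}]
\emph{The bound $2$.} Take $\chi=(1+\cos z_1)/2$ and let $v$ be a small positive constant. Then $\dot x_t=a_t[\frac v2\cos\Phi^1_t-x_t]$, and $x_t\to0$ uniformly in $z$. Integration over half a period gives
\[
x_{t+\pi/\omega_1}-x_t=-(v/\omega_1)\,a_t\sin\Phi^1_t+o(a_t).
\]
The MSE of this problem is therefore not $o(a_t^2)$, and $\nu^*(\omega)\le2$.

For the rest of the proof, take $\chi$ from Lemma~\ref{l:curved} for the first two theorems, and $\chi\equiv1$ for the third.

\emph{The bound $\nu_1$.} Suppose $\nu_1<2$, which is equivalent to $2s<K+d-2$. Let $q\in(\nu_1,2]$ be rational. By Lemma~\ref{l:curved} or Lemma~\ref{l:bank}, the functionals $v\mapsto f_v[k]\,|k\cdot\omega|^{-q/2}$ have unbounded norms on $C^s(\R^d)$. By the Banach--Steinhaus theorem, \eqref{e:nec} fails on a residual set. Intersect these sets over $q$. The intersection is dense, so it contains functions $v$ of arbitrarily small norm. For such $v$, Lemma~\ref{l:nec} excludes an MSE of order $a_t^q$ for every $q>\nu_1$, a pathwise bound $O(a_t)$ at any phase, and a continuous solution of \eqref{e:fish}. In particular, $\nu^*(\omega)\le\nu_1$.

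For \eqref{e:bank} no smallness is needed, and $\phi$ does not depend on $\tb$. The field $v(\lambda)-\theta$ is the test field with $\tb=\mu(v)$. This proves all the assertions about single problems.

\emph{The bound $\nu_2$.} Let $d\ge2$, and let $\clE$ be an envelope with $\E[\clE_t^2]\le Ca_t^q$, where $0<q\le2$. Put
\[
\clE'_t=a_t+\clE_t+\int_0^tp_t(r)\clE_r\,dr .
\]
By Minkowski's inequality, $\E[(\clE'_t)^2]=O(a_t^q)$. By \eqref{e:I}, $\sup_{t,z}|I_t(v)|/\clE'_t$ is finite for all small $v$, and so for all $v$ by linearity. The uniform boundedness principle gives $|I_t(v)|\le C\|v\|_{C^s}\,\clE'_t$. Lemma~\ref{l:cover} then shows that $\clE'_t\ge c\,a_t^{\nu_2/2}$ for large $t$, whence $q\le\nu_2$.

Together these bounds give $\nu^*(\omega)\le\nu$. Equality in Theorem~\ref{t:rate}(ii) follows from part~(i).
\end{proof}

\end{document}
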